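\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator{\Risk}{Risk}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\Rad}{Rad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Note on Replacing a Prior with Finitely Many Experts:\\ Sequential Covering Numbers without the $\ln T$ Term}
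\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Orabona26} removed the $\ln\ln T$ term from the data-independent Squint bound, so that a comparator at KL divergence $K$ from the prior costs the same regret as $e^K$ experts. In this note, we show that the prior can actually be \emph{replaced} with about $e^{K}$ deterministic experts, whatever the horizon. It follows that sequential covering numbers and their fractional relaxation agree, up to a constant in the scale and an exponent $1+\epsilon$. This answers a question of \citet{BlockDR21}. Then, we derive the horizon-free entropy bound left open by \citet{RakhlinST15} and a sequential Sudakov inequality. We also determine the minimax risk and the minimax regret of online regression, up to universal constants, for every class of $[0,1]$-valued functions.
\end{abstract}

\section{Background}
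A parameter-free algorithm for learning with $d$ experts competes with all the comparators $\bu\in\Delta^{d-1}$ at once, paying for each one according to its divergence from a prior $\bpi$. For losses $\bg_t\in[0,1]^d$, the leading term in the regret of Squint~\citep{KoolenVE15} has order
\[
\sqrt{V_T(\bu)\,\big(\KL(\bu;\bpi)+\ln\ln T\big)}, \qquad\text{where } V_T(\bu)=\sum_{t=1}^T\sum_{i=1}^d u_i\langle\bg_t,\bx_t-\be_i\rangle^2~.
\]
Building on \citet{OrabonaP16}, \citet{Orabona26} modified Squint to guarantee
\begin{equation}
\label{eq:squint}
\sum_{t=1}^T\langle\bg_t,\bx_t-\bu\rangle\leq\sqrt{8T(\KL(\bu;\bpi)+\ln 2)},\quad\forall\bu\in\Delta^{d-1}~.
\end{equation}
This looks like the regret against $2e^{\KL(\bu;\bpi)}$ experts, a number that does not grow with $T$. One may wonder whether such a list of experts really exists.

The precise form of this question is an open problem about covering numbers. Let $\cF$ be a nonempty class of functions from $\cZ$ to $[0,1]$, and let $\cS\subseteq\cZ^T$ be a set of sequences. An \emph{expert} is a deterministic rule that outputs $h_t\in[0,1]$ after seeing $z_1,\dots,z_t$. It is \emph{$\delta$-close} to $f$ on a sequence if $\sum_{t=1}^T(h_t-f(z_t))^2\leq\delta^2T$.
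\begin{itemize}
\item The \emph{covering number} $N(\delta)$ is the smallest size of a list that contains a $\delta$-close expert for every $f\in\cF$ and every sequence in $\cS$.
\item The \emph{fractional covering number} $N'(\delta)$ is the infimum of the $\gamma$ such that some finitely supported prior gives mass at least $1/\gamma$ to the $\delta$-close experts, for every $f\in\cF$ and every sequence in $\cS$.
\end{itemize}
Clearly $N'(\delta)\leq N(\delta)$. If $\cS$ is the set of paths of a $\cZ$-valued binary tree, and each $z_t$ also records its node, these are the sequential covering numbers of \citet{RakhlinST15} and the fractional ones of \citet{AlonBDMNY21} and \citet{BlockDR21}. If $\cS=\cZ^T$, we get \emph{global} covers~\citep{WuHGS23}, which are covers on all trees at once.

In terms of the sequential fat-shattering dimension $\fat_\delta(\cF)$, on every tree it is known that
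\begin{equation}
\label{eq:known}
\ln N(\delta)\leq\fat_\delta(\cF)\ln\frac{2eT}{\delta}
\qquad\text{and}\qquad
\ln N'(\delta)\leq3\fat_{c\delta}(\cF)\ln\frac{C}{\delta},
\end{equation}
for universal $c,C>0$. The first bound is from \citet{RakhlinST15}, who left open whether $T$ can be removed, as it can for a fixed sequence~\citep{Haussler95,MendelsonV03}. The second is from \citet{BlockDR21}, who removed $T$ by moving from lists to priors. They observed that $N(2\delta)\leq N'(\delta)$ for a fixed sequence, by a packing argument, and left open whether such a result holds in the sequential case, where that argument is unavailable.

Sampling from the prior does not settle the matter, because the list must also work on sequences built after looking at it. For example, if the prior is uniform and we keep at most half of the experts, those we keep might all say $0$ while all the others say $1$. On a tree, a union bound over the $2^T$ paths repairs this, but it adds $\ln T$ to the entropy. For global covers, the union can be infinite.

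So, is a prior more powerful than a list? We will show that it is not: for every $\cF$, $\cS$, $T$, and $\epsilon\in(0,1]$,
\[
N\left(\frac{123\,\delta}{\epsilon}\right)\leq100\,\big(1+\ln N'(\delta)\big)\,N'(\delta)^{1+\epsilon}~.
\]
Priors are easy to build from learning algorithms. Hence, this also allows us to turn learners into covers without losing logarithmic factors, which is what we do in Section~\ref{sec:consequences}.

\section{Main Result}
We work with an arbitrary sequence $\bg_t\in\R^d$ and a prior $\bpi$. A \emph{tracker} is a deterministic rule that outputs $\bx_t\in\Delta^{d-1}$ after seeing $\bg_1,\dots,\bg_t$. The variance in the Squint bound splits as
\[
V_T(\bu)=\sigma_T^2(\bu)+\sum_{t=1}^T\langle\bg_t,\bx_t-\bu\rangle^2,
\qquad\text{where }\sigma_T^2(\bu)=\sum_{t=1}^T\sum_{i=1}^du_i\langle\bg_t,\be_i-\bu\rangle^2~.
\]
Fix $K\geq1$, $r>0$, and $\epsilon\in(0,1]$. We want a short list of trackers such that, whenever $\KL(\bu;\bpi)\leq K$ and $\sigma_T(\bu)\leq r$, one of them makes the second term of order $r^2$ too. Each tracker will be the same betting algorithm, run on its own sequence of artificial coins. First, we show how to recognize the coins that make it follow a given expert. Then, we choose the coins of all the trackers together.

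Set
\[
\theta=\frac{\epsilon}{15},\qquad
\lambda=\sqrt{\frac{K}{3r^2}},\qquad
\beta=\theta\lambda,\qquad
\kappa=1+4\theta,\qquad
B=3e^{(1+\epsilon)K}~.
\]
We can assume that
\begin{equation}
\label{eq:small}
\lambda|g_{t,i}-g_{t,j}|\leq\frac12,\quad\forall t,i,j~.
\end{equation}
Indeed, after seeing $\bg_t$, replace it with $n$ copies of $\bg_t/\sqrt n$, where $n$ is the smallest positive integer for which these satisfy \eqref{eq:small}, and output the average of the $n$ resulting distributions. This leaves $\sigma_T^2(\bu)$ unchanged. By convexity, the squared error of the average is at most the sum of the squared errors on the $n$ copies.

\subsection{Betting on Artificial Coins}
Fix coins $c_1,c_2,\ldots\in\{-1,1\}$. Betting the signed fractions $a=(a_1,a_2,\dots)$ gives the wealth
\[
W_t(a)=\prod_{s=1}^t(1+c_sa_s)~.
\]
Write $G_i=(g_{1,i},g_{2,i},\dots)$, and let $\langle\cdot,\cdot\rangle_t$ and $\|\cdot\|_t$ be the Euclidean product and norm of the first $t$ terms of a sequence. The tracker starts from $\bx_1=\bpi$ and sets
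\begin{equation}
\label{eq:update}
h_t=\langle\bg_t,\bx_t\rangle,\qquad x_{t+1,j}=x_{t,j}\big(1+\beta c_t(g_{t,j}-h_t)\big)~.
\end{equation}
The weights stay nonnegative by \eqref{eq:small}, and their sum does not change. Hence,
\begin{equation}
\label{eq:conserved}
\sum_{j=1}^d\pi_jW_t\big(\beta(G_j-h)\big)=1~.
\end{equation}

To each expert $i$ we attach three more gamblers, with wealths
\[
A_t(i)=W_t\big(\kappa\beta(G_i-h)\big),\qquad
A'_t(i)=W_t\left(\frac{\kappa\beta}{2}(G_i-h)\right),\qquad
Z_t(i)=\sum_{j=1}^d\pi_jW_t\big(\lambda(G_i-G_j)\big)~.
\]
The first two bet that the coins point from the tracker towards $i$. The third bets that the coins tell $i$ apart from the other experts. We combine them into
\[
Y_t(i)=3A_t(i)-A'_t(i)-Z_t(i)~.
\]
Note that $Y_0(i)=1$. Also, $h_t$ does not depend on $c_t$, so the average of $Y_t(i)$ over the two values of $c_t$ is $Y_{t-1}(i)$.

We only care about experts that are surrounded by enough prior mass. Call $i$ \emph{alive} at time $t$ if there exists $\bv\in\Delta^{d-1}$ with
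\begin{equation}
\label{eq:alive}
\KL(\bv;\bpi)\leq K\qquad\text{and}\qquad\sum_{j=1}^dv_j\|G_i-G_j\|_t^2\leq3r^2=\frac{K}{\lambda^2}~.
\end{equation}
This does not depend on the coins. All experts are alive at time $0$, and the set of alive experts can only shrink.

\begin{lemma}
\label{lemma:certificate}
For any coins, if $i$ is alive at time $t$ and $Y_t(i)>0$, then $Y_t(i)\leq B$ and $\|G_i-h\|_t^2\leq63r^2/\theta^2$.
\end{lemma}
\begin{proof}
Drop $t$ and $i$ from $A,A',Z,Y$, let $D=\|G_i-h\|_t^2$, and take $\bv$ as in \eqref{eq:alive}. We use $\ln(1+a)\geq a-a^2$ for $|a|\leq1/2$, and
\begin{equation}
\label{eq:taylor}
a-\frac{1+\theta}{2}a^2\leq\ln(1+a)\leq a-\frac{1-\theta}{2}a^2,\quad|a|\leq\theta,
\end{equation}
which follows from $|\ln(1+a)-a+a^2/2|\leq\frac{|a|^3}{3(1-|a|)}$. By \eqref{eq:small}, the fractions bet in \eqref{eq:conserved} and in $A$ are at most $\theta$ in absolute value.

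For positive $w_j$, Jensen's inequality gives $\sum_jv_j\ln w_j\leq\KL(\bv;\bpi)+\ln\sum_j\pi_jw_j$. Applying it to \eqref{eq:conserved} and to $Z$, we get
\begin{align}
\beta\sum_jv_j\langle c,G_j-h\rangle_t&\leq K+\frac{1+\theta}{2}\beta^2\sum_jv_j\|G_j-h\|_t^2,\label{eq:first}\\
\lambda\sum_jv_j\langle c,G_i-G_j\rangle_t&\leq K+\ln Z+\lambda^2\sum_jv_j\|G_i-G_j\|_t^2\leq2K+\ln Z~.\label{eq:second}
\end{align}
From $\|G_j-h\|_t^2\leq(1+\theta)D+(1+1/\theta)\|G_i-G_j\|_t^2$ and \eqref{eq:alive}, we have
\[
\beta^2\sum_jv_j\|G_j-h\|_t^2\leq(1+\theta)(\beta^2D+\theta K)~.
\]
Now, add $\theta$ times \eqref{eq:second} to \eqref{eq:first}, and use $(1+\theta)^2\leq2$:
\[
\beta\langle c,G_i-h\rangle_t-\frac{(1+\theta)^2}{2}\beta^2D\leq(1+3\theta)K+\theta\ln Z~.
\]
Since $(1-\theta)\kappa\geq(1+\theta)^2$, the upper bound in \eqref{eq:taylor} shows that the left-hand side is at least $\frac1\kappa\ln A$. The assumption $Y>0$ implies $Z<3A$. So,
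\[
\left(\frac1\kappa-\theta\right)\ln A\leq(1+3\theta)K+\theta\ln3\leq(1+5\theta)K~.
\]
Given that $1/\kappa-\theta\geq1-5\theta>0$, we obtain $\ln A\leq\frac{1+\epsilon/3}{1-\epsilon/3}K\leq(1+\epsilon)K$. Hence, $Y\leq3A\leq B$.

For the second claim, observe that for $|a|\leq\theta$ we have
\[
\ln\frac{(1+a/2)^2}{1+a}=-\ln\left(1-\frac{a^2}{(2+a)^2}\right)\geq\frac{a^2}{5}~.
\]
Sum this over the fractions bet in $A$. The assumption $Y>0$ also implies $A'<3A$, so
\[
\beta^2D\leq\kappa^2\beta^2D\leq5\ln\frac{(A')^2}{A}\leq5\ln(9A)\leq5(\ln9+2K)\leq21K~.
\]
It remains to substitute $\beta^2=\theta^2K/(3r^2)$.
\end{proof}

\subsection{Choosing the Coins}
Run $M=\lceil(2K+2)B\rceil$ copies of \eqref{eq:update}. Copy $m$ has its own coins $c^m_t$, and its own $h^m$ and $Y^m_t(i)$. Consider the potential
\[
\Phi_t=\sum_{i\text{ alive at time }t}\pi_i\prod_{m=1}^M\left(1-\frac{Y^m_t(i)}{B}\right)~.
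\]
By Lemma~\ref{lemma:certificate}, all its factors are nonnegative. Suppose that $\bg_t$ has been revealed, and average $\Phi_t$ over all $(c_t^1,\dots,c_t^M)\in\{-1,1\}^M$. Each factor depends on a different coin, so the result is $\Phi_{t-1}$ minus the nonnegative terms of the experts that have just ceased to be alive. Hence, some choice of coins gives $\Phi_t\leq\Phi_{t-1}$. We take the first one in lexicographic order. The trackers are now deterministic, and for every sequence and every $T$ we have
\begin{equation}
\label{eq:potential}
\Phi_T\leq\Phi_0=\left(1-\frac1B\right)^M\leq e^{-2K-2}<\frac{e^{-2K}}{4}~.
\end{equation}

Now, take any $\bu$ with $\KL(\bu;\bpi)\leq K$ and $\sigma_T(\bu)\leq r$. Let $\bar G=\sum_ju_jG_j$ and $I=\{i:\|G_i-\bar G\|_T^2\leq2r^2\}$. Every $i\in I$ is alive at time $T$, because
\[
\sum_ju_j\|G_i-G_j\|_T^2=\|G_i-\bar G\|_T^2+\sigma_T^2(\bu)\leq3r^2~.
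\]
By Markov's inequality, $\bu(I)\geq1/2$. By the data-processing inequality, $K\geq\bu(I)\ln\frac{1}{\bpi(I)}-\ln2$. Therefore, $\bpi(I)\geq e^{-2K}/4$.

If we had $Y_T^m(i)\leq0$ for all $m$ and all $i\in I$, then $\Phi_T\geq\bpi(I)$, contradicting \eqref{eq:potential}. So, Lemma~\ref{lemma:certificate} applies to some $m$ and some $i\in I$, and
\[
\|h^m-\bar G\|_T\leq\frac{15\sqrt{63}\,r}{\epsilon}+\sqrt2\,r\leq\frac{121\,r}{\epsilon}~.
\]
Overall, we have proved the following.

\begin{theorem}
\label{thm:main}
For any $\bpi\in\Delta^{d-1}$, $K\geq1$, $r>0$, and $\epsilon\in(0,1]$, there is a list of at most $13Ke^{(1+\epsilon)K}$ trackers with the following property. For every sequence $\bg_t\in\R^d$, every $T$, and every $\bu\in\Delta^{d-1}$ with $\KL(\bu;\bpi)\leq K$ and $\sigma_T(\bu)\leq r$, some tracker in the list satisfies
\[
\sqrt{\sum_{t=1}^T\langle\bg_t,\bx_t-\bu\rangle^2}\leq\frac{121\,r}{\epsilon}~.
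\]
For $\epsilon=1$, the size of the list is at most $e^{5K}$.
\end{theorem}

Neither $T$ nor $d$ appears, because we never take a union bound over sequences or comparators. As in a quantile regret bound, we can afford to lose a set of experts of small prior mass. The exponent is essentially optimal: $d$ experts far from each other, with the uniform prior and $K=\ln d$, need $e^K$ trackers. Also, if $\bg_t\in[0,1]^d$ and $r^2\geq4K/3$, then \eqref{eq:small} holds without splitting the rounds. In this case $\bx_t$ does not depend on $\bg_t$, so the trackers are ordinary algorithms for learning with experts.

For $\bg_t\in[0,1]^d$, we can also remove the parameters. For all integers $K,a\geq1$ and $0\leq b<2a$, cut time into epochs that end at the rounds $2^n$ with $n\in\{b,b+2a,b+4a,\dots\}$. In the epoch that ends at $2^n$, restart the list of Theorem~\ref{thm:main} with $\epsilon=1$ and $r^2=4^{1-a}2^n$. Enumerate all these lists by increasing $\max\{K,\lceil\ln a\rceil\}$. Those for which this value is at most $q$ contain at most $2qe^{7q}\leq e^{8q}$ trackers.

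Given $T$, $\bu$, and $\delta\in(0,1]$ with $\sigma_T^2(\bu)\leq\delta^2T$, choose $K=\lfloor\KL(\bu;\bpi)\rfloor+1$, $2^{-a}<\delta\leq2^{1-a}$, $2^{n-1}<T\leq2^n$, and $b=n\bmod2a$. Then, $\delta^2T\leq r^2\leq8\delta^2T$. The earlier epochs have at most $2^{n-2a}\leq r^2$ rounds, so the total error is at most $122r$. This gives the parameter-free version.

\begin{corollary}
For any $\bpi$, there is one infinite list of trackers with the following property. For every sequence $\bg_t\in[0,1]^d$, every $T$ and $\bu$, and every $\delta\in(0,1]$ with $\sigma_T^2(\bu)\leq\delta^2T$, there is an index $m$ such that
\[
\ln m\leq8\left(1+\KL(\bu;\bpi)+\ln\log_2\frac2\delta\right)
\qquad\text{and}\qquad
\sqrt{\sum_{t=1}^T\langle\bg_t,\bx^m_t-\bu\rangle^2}\leq350\,\delta\sqrt T~.
\]
\end{corollary}

\subsection{From Priors to Covers}
Let us go back to $\cF$ and $\cS$. Suppose that we have experts $h^1,\dots,h^d$, a prior $\bpi$, and $K\geq1$ such that, for every $f\in\cF$ and every sequence in $\cS$, some $\bu\in\Delta^{d-1}$ satisfies
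\begin{equation}
\label{eq:soft}
\KL(\bu;\bpi)\leq K\qquad\text{and}\qquad\sum_{i=1}^du_i\sum_{t=1}^T\big(h^i_t-f(z_t)\big)^2\leq\delta^2T~.
\end{equation}
Use Theorem~\ref{thm:main} with $g_{t,i}=h^i_t$ and $r=\delta\sqrt T$. For each tracker, $\langle\bg_t,\bx_t\rangle\in[0,1]$ is a function of $z_1,\dots,z_t$, so it defines an expert. The double sum in \eqref{eq:soft} equals $\sigma_T^2(\bu)+\sum_t(\langle\bg_t,\bu\rangle-f(z_t))^2$, so both terms are at most $r^2$. By the triangle inequality, one of the new experts is $(122\delta/\epsilon)$-close to $f$.

In particular, a nearly optimal fractional cover satisfies \eqref{eq:soft} with $K=1+\ln N'(\delta)$: take as $\bu$ the prior conditioned on the $\delta$-close experts. Since $13e^2\leq100$, we obtain the announced result.

\begin{theorem}
\label{thm:covers}
Let $\epsilon\in(0,1]$. If \eqref{eq:soft} holds, then $N(122\delta/\epsilon)\leq13Ke^{(1+\epsilon)K}$ and $\ln N(122\delta)\leq5K$. In particular, for every $\cF$, $\cS$, $T$, and $\delta>0$,
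\[
N\left(\frac{123\,\delta}{\epsilon}\right)\leq100\,\big(1+\ln N'(\delta)\big)\,N'(\delta)^{1+\epsilon}~.
\]
\end{theorem}

\citet{BlockDR21} allow arbitrary probability measures on real-valued trees. Clipping the values to $[0,1]$ and rounding them to a fine grid makes the support finite, with an arbitrarily small increase of $\delta$. We wrote $123$ instead of $122$ so that the theorem covers their definition too.

\section{Consequences}
\label{sec:consequences}
From now on, $\cS=\cZ^T$. So, the upper bounds on $N(\delta)$ below also hold on every tree. A \emph{tree} is a sequence of maps $z_t(c)$ that depend only on the coins $c_1,\dots,c_{t-1}$.

\subsection{Entropy and the Fat-Shattering Dimension}
Recall that $\fat_\alpha(\cF)$ is the largest depth of a $\cZ$-valued tree $z$ and a real-valued tree $s$ such that, for every $c$, some $f\in\cF$ satisfies $c_t(f(z_t(c))-s_t(c))\geq\alpha/2$ for all $t$. We set $\fat_\alpha(\emptyset)=-1$. On a tree, it is now enough to combine Theorem~\ref{thm:covers} with \eqref{eq:known}. To get a global cover, we need a global version of the prior of \citet{BlockDR21}, which we include for completeness.

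Fix $\alpha\in(0,1]$ with $L=\fat_\alpha(\cF)<\infty$, and cover $[0,1]$ with $n\leq2/\alpha$ bins $[b\alpha,(b+1)\alpha)$. For $\cG\subseteq\cF$ and $z\in\cZ$, call a bin \emph{full} if the functions of $\cG$ whose value at $z$ is in that bin have the same $\fat_\alpha$ as $\cG$. If $\cG$ is nonempty, two full bins must be adjacent, otherwise we could join their trees under the root $z$ and get a deeper one. Let $p(\cG,z)$ be the left endpoint of the highest full bin, or $0$ if there is none. It is within $\alpha$ of every point of a full bin. If $L=0$, the single expert $p(\cF,z_t)$ is an $\alpha$-cover, so assume $L\geq1$.

Let $k=\lfloor\alpha^2T/L\rfloor+1$. An expert is specified by $L$ rounds $t_1<\dots<t_L\leq T+kL$ and $L$ bins, and the prior is uniform over these specifications. The expert starts from $\cG=\cF$. At round $t_j$, it outputs the left endpoint of its $j$-th bin, and keeps in $\cG$ only the functions whose value at $z_{t_j}$ is in that bin. In the other rounds, it outputs $p(\cG,z_t)$.

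Fix $f$ and a sequence. Call a round \emph{informative} if $t>T$, or if the bin of $f(z_t)$ is not full for the current $\cG$. For each $(a_1,\dots,a_L)\in\{1,\dots,k\}^L$, let $t_j$ be the $a_j$-th informative round after $t_{j-1}$, where $t_0=0$. As the $j$-th bin, take the one of $f(z_{t_j})$, or the first one if $t_j>T$. This gives $k^L$ different specifications.

Each update at a round $t_j\leq T$ keeps $f$ in $\cG$ and lowers $\fat_\alpha(\cG)$. After $L$ of them, the bin of $f(z_t)$ is always full. So, at most $(k-1)L\leq\alpha^2T$ informative rounds up to $T$ are skipped, and in all the other rounds the error is at most $\alpha$. Hence, these experts are $\sqrt2\alpha$-close to $f$, and their mass is
\[
\frac{k^L}{\binom{T+kL}{L}n^L}\geq\left(\frac{kL}{e(T+kL)n}\right)^L\geq\left(\frac{\alpha^2}{2en}\right)^L~.
\]
Finally, apply Theorem~\ref{thm:covers} with $\alpha=\epsilon\delta/173$ and $K=L\ln(2en/\alpha^2)$. For general classes, take $\epsilon=1$. For binary classes only $n=2$ bins are needed, and we take $\epsilon=1/\ln(e/\delta)$.

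\begin{theorem}
\label{thm:fat}
For every $\cF$, $T$, and $\delta\in(0,1]$,
\[
\ln N(\delta)\leq15\,\fat_{\delta/173}(\cF)\,\ln\frac{400}{\delta}~.
\]
If $\cF$ is $\{0,1\}$-valued with Littlestone dimension $L$, then $\ln N(\delta)\leq2L\ln\frac1\delta+\mathcal O\big(L\ln\ln\frac{16}{\delta}\big)$.
\end{theorem}

These are the sequential versions of the bound of \citet{MendelsonV03} and, in its leading term, of the bound of \citet{Haussler95}.

\subsection{A Sequential Sudakov Inequality}
Consider prediction with the absolute loss and labels $(1+c_t)/2\in\{0,1\}$. A deterministic learner with predictions $\hat y_t\in[0,1]$ has regret at most $R>0$ if
\begin{equation}
\label{eq:linear}
\sum_{t=1}^Tc_t\big(f(z_t)-\hat y_t\big)\leq R
\end{equation}
for all sequences, all coins, and all $f\in\cF$. For each $c\in\{-1,1\}^T$, let $h^c$ be the expert that runs the learner on the labels given by $c$, and let $\bpi$ be uniform.

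Take $r\geq\sqrt R$ and $\eta=R/r^2\leq1$. Given $f$ and a sequence, let $\bu$ be the law of the coins with $\E[c_t\mid c_1,\dots,c_{t-1}]=\eta(f(z_t)-h^c_t)$. Taking the expectation of \eqref{eq:linear} gives $\E\sum_t(f(z_t)-h^c_t)^2\leq r^2$. A coin with mean $a$ has KL divergence at most $a^2$ from a fair coin, so the chain rule gives $\KL(\bu;\bpi)\leq\eta^2r^2=R^2/r^2$. Hence, Theorem~\ref{thm:covers} yields $\ln N(122r/\sqrt T)\leq5(1+R^2/r^2)$.

Moreover, a $\delta$-cover for the horizon $nT$ gives one for the horizon $T$: repeat each $z_t$ for $n$ rounds and average the outputs. If the regret grows as the square root of the horizon, a large $n$ removes the restriction on $r$. So, we have the following.

\begin{theorem}
\label{thm:sudakov}
If regret $R$ is achievable in $T$ rounds, then
\[
\ln N(\delta)\leq5+75000\,\frac{R^2}{\delta^2T},\quad\forall\delta\geq122\sqrt{R/T}~.
\]
If regret $C\sqrt T$ is achievable for every $T$, then $\ln N(\delta)\leq5+75000\,C^2/\delta^2$ for every $T$ and $\delta>0$.
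\end{theorem}

For example, linear prediction in the unit ball of a Hilbert space has $\ln N(\delta)=\mathcal O(1/\delta^2)$, with no logarithmic factor. Also, \eqref{eq:squint} implies that the class of all mixtures $\bg\mapsto\langle\bg,\bu\rangle$ with $\KL(\bu;\bpi)\leq K$ has $\ln N(\delta)=\mathcal O((K+1)/\delta^2)$, for any $d$ and $T$.

\subsection{The Minimax Rates of Online Regression}
Now, a deterministic learner sees $z_t$, predicts $\hat y_t\in[0,1]$, and then sees $y_t\in[-2,2]$. Define
\[
\Risk_T=\inf\sup\ \E\sum_{t=1}^T\big(\hat y_t-f(z_t)\big)^2,\qquad
\Regret_T=\inf\sup\ \sum_{t=1}^T\Big[(\hat y_t-y_t)^2-\big(f(z_t)-y_t\big)^2\Big]~.
\]
The infima are over learners. The first supremum is over $f\in\cF$ and finitely supported random sequences with $\E[y_t\mid z_1,y_1,\dots,y_{t-1},z_t]=f(z_t)$. The second is over $f\in\cF$ and all sequences. Taking expectations shows that $\Risk_T\leq\Regret_T$.

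We also need a local sequential Rademacher complexity. Given a $\cZ$-valued tree $z$ and a $[0,1]$-valued tree $\mu$, let $\mathcal B(c)=\{f\in\cF:\sum_t(f(z_t(c))-\mu_t(c))^2\leq\delta^2T\}$. With fair coins, set
\[
\Rad_T(\delta)=\sup_{z,\mu}\ \E\sup_{f\in\mathcal B(c)}\sum_{t=1}^Tc_tf(z_t(c)),
\]
where the first supremum is over the pairs for which $\mathcal B(c)$ is nonempty for every $c$.

\paragraph{Lower bounds.}
Let $\rho=\Risk_T+2$. Take a learner with risk at most $\Risk_T+1$, and round its predictions to the nearest multiple of $1/T$. Its risk is now at most $\rho$. For each $\omega\in\{1,\dots,4T\}^T$, let $h^\omega$ be the expert that runs this learner on the made-up labels $y_t=2$ if $\omega_t\leq T(2+h^\omega_t)$, and $y_t=-2$ otherwise. Under the uniform prior, $y_t=2$ has conditional probability $q_t=(2+h_t^\omega)/4\in[\frac12,\frac34]$.

Given $f$ and a sequence, define $\bu$ as follows. Independently in each round, draw $y_t=2$ with probability $p_t=(2+f(z_t))/4$ and $y_t=-2$ otherwise, then draw $\omega_t$ uniformly among the values that produce $y_t$. The labels have mean $f(z_t)$, so $\E\sum_t(h^\omega_t-f(z_t))^2\leq\rho$. By the chain rule, and bounding KL with the $\chi^2$ divergence,
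\[
\KL(\bu;\bpi)\leq\E\sum_{t=1}^T\frac{(p_t-q_t)^2}{q_t(1-q_t)}\leq\frac13\,\E\sum_{t=1}^T\big(h^\omega_t-f(z_t)\big)^2\leq\rho~.
\]
Hence, Theorem~\ref{thm:covers} gives
\begin{equation}
\label{eq:critical}
\ln N(\delta_\star)\leq5\rho,\qquad\text{where }\delta_\star^2T=122^2\rho~.
\end{equation}

Next, take $z,\mu$ as in the definition of $\Rad_T(\delta)$, and use the labels $y_t=\mu_t(c)+c_t$ with fair coins. Any learner has expected loss at least $1$ in each round, while $f$ has loss $1-2c_t(f(z_t)-\mu_t)+(f(z_t)-\mu_t)^2$. Since $\E[c_t\mu_t]=0$, we get
\begin{equation}
\label{eq:local}
\Regret_T\geq2\Rad_T(\delta)-\delta^2T,\quad\forall\delta>0~.
\end{equation}

\paragraph{Upper bounds.}
Fix a $\delta$-cover of size $N=N(\delta)$. Here, the square loss is $\frac1{18}$-exp-concave, so exponential weights has regret at most $18\ln N$ against any $N$ forecasters~\citep[Section~3.3]{CesaBianchiL06}.

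For the risk, aggregate the experts of the cover. Let $\xi_t=y_t-f(z_t)$ and $\Delta^h_t=h_t-f(z_t)$. Comparing with a $\delta$-close expert, we have
\[
\sum_{t=1}^T\big[(\hat y_t-y_t)^2-\xi_t^2\big]\leq18\ln N+2\delta^2T+\max_hX_h,
\qquad X_h=\sum_{t=1}^T\big[-2\xi_t\Delta_t^h-(\Delta_t^h)^2\big]~.
\]
Hoeffding's lemma, applied in each round, gives $\E e^{X_h/8}\leq1$, so $\E\max_hX_h\leq8\ln N$. Therefore, $\Risk_T\leq26\ln N+2\delta^2T$.

For the regret, first modify each expert $h$ of the cover. At the first round $t$ in which no $f\in\cF$ satisfies $\sum_{s\leq t}(f(z_s)-h_s)^2\leq\delta^2T$, pick an $f$ that satisfied it at round $t-1$, and follow it from round $t$ on. We still have a $\delta$-cover, and on every sequence the set $\mathcal B^h$ of functions to which $h$ is $\delta$-close is nonempty. For $b_1,\dots,b_T\in[-1,1]$, define backwards
\[
U_T=\sup_{f\in\mathcal B^h}\sum_{t=1}^Tb_tf(z_t),\qquad
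U_{t-1}=\sup_{z_t\in\cZ}\frac{U_t|_{b_t=1}+U_t|_{b_t=-1}}{2}~.
\]
Each $U_t$ is a function of $z_1,b_1,\dots,z_t,b_t$ that is convex, nondecreasing, and $1$-Lipschitz in each $b_s$. Unrolling the recursion, with the outputs of $h$ as the tree $\mu$, gives $U_0\leq\Rad_T(\delta)$.

Consider the forecaster $a_t=\frac12(U_t|_{b_t=1}-U_t|_{b_t=-1})\in[0,1]$, run with $b_t=(y_t-a_t)/3$. By convexity, $U_t\leq U_{t-1}+b_ta_t$. So, for every $f\in\mathcal B^h$,
\[
\sum_{t=1}^T\Big[(a_t-y_t)^2-\big(f(z_t)-y_t\big)^2\Big]\leq6\sum_{t=1}^Tb_t\big(f(z_t)-a_t\big)\leq6\Rad_T(\delta)~.
\]
Aggregating these $N$ forecasters gives $\Regret_T\leq18\ln N+6\Rad_T(\delta)$.

Finally, we combine the upper bounds with \eqref{eq:critical}, with \eqref{eq:local} at $\delta_\star$, and with $\rho\leq\Regret_T+2$.

\begin{theorem}
\label{thm:regression}
For every nonempty $\cF\subseteq[0,1]^{\cZ}$ and every $T$,
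\begin{align*}
\frac{1}{15000}\inf_{\delta>0}\big\{\ln N(\delta)+\delta^2T\big\}-2&\leq\Risk_T\leq26\inf_{\delta>0}\big\{\ln N(\delta)+\delta^2T\big\},\\
\frac{1}{15000}\inf_{\delta>0}\big\{\ln N(\delta)+\Rad_T(\delta)\big\}-2&\leq\Regret_T\leq18\inf_{\delta>0}\big\{\ln N(\delta)+\Rad_T(\delta)\big\}~.
\end{align*}
\end{theorem}

Note that there is no assumption of convexity, nor any on the growth of the entropy.

\section{History Bits}
Building experts by feeding made-up labels to a learner goes back to \citet{BenDavidPS09}. Fractional covers were introduced by \citet{AlonBDMNY21} to remove a $\ln T$ factor from the regret of binary classification. They were extended to real values by \citet{BlockDR21}, and recently used in the multiclass case by \citet{AshkezariB26}. The prior behind Theorem~\ref{thm:fat} comes from this line of work, and the new step is its conversion into a list.

The update \eqref{eq:update} is Prod~\citep{CesaBianchiMS07} on instantaneous regrets, which is also the starting point of Squint. With random coins, it is a discrete form of the stochastic localization of \citet{Eldan13}. Choosing the coins through a product potential is the method of conditional expectations~\citep{ErdosS73}, used for online set cover by \citet{AlonAABN09}. There, one pays the logarithm of the number of elements to cover. What we add is the bounded certificate $Y_t(i)$, which does not require knowing the future of the experts, and the use of the prior itself as the measure on the elements.

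For a fixed design with Gaussian noise, the two formulas in Theorem~\ref{thm:regression} correspond to those of \citet{Mourtada23}, and the first one is in the spirit of \citet{YangB99}. For adversarial covariates, \citet{RakhlinS14} and \citet{JiaPR25} relate regret and entropy through scale-sensitive dimensions, which costs logarithmic factors. The adversary in \eqref{eq:local} is from \citet{RakhlinS14}, and the two-level aggregation is similar to the one of \citet{GaillardG15}. The missing piece was \eqref{eq:critical}.

We did not optimize the constants. We also do not know whether the exponent $1+\epsilon$ in Theorem~\ref{thm:covers} can be made exactly $1$ while keeping a universal constant in the scale, as happens for a fixed sequence.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2009)]{AlonAABN09}
N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder, and J.~Naor.
\newblock The online set cover problem.
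\newblock \emph{SIAM Journal on Computing}, 39(2), 2009.

\bibitem[Alon et~al.(2021)]{AlonBDMNY21}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev.
\newblock Adversarial laws of large numbers and optimal regret in online classification.
\newblock In \emph{Proc. of the Symposium on Theory of Computing}, 2021.

\bibitem[Ashkezari and Ben-David(2026)]{AshkezariB26}
S.~Ashkezari and S.~Ben-David.
\newblock Optimal multiclass online regret with arbitrary label spaces.
\newblock \emph{arXiv:2610.32339}, 2026.

\bibitem[Ben-David et~al.(2009)]{BenDavidPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
\newblock Agnostic online learning.
\newblock In \emph{Proc. of the Conference on Learning Theory}, 2009.

\bibitem[Block et~al.(2021)]{BlockDR21}
A.~Block, Y.~Dagan, and A.~Rakhlin.
\newblock Majorizing measures, sequential complexities, and online learning.
\newblock In \emph{Proc. of the Conference on Learning Theory}, 2021. arXiv:2102.01729.

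\bibitem[Cesa-Bianchi and Lugosi(2006)]{CesaBianchiL06}
N.~Cesa-Bianchi and G.~Lugosi.
\newblock \emph{Prediction, Learning, and Games}.
\newblock Cambridge University Press, 2006.

\bibitem[Cesa-Bianchi et~al.(2007)]{CesaBianchiMS07}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
\newblock Improved second-order bounds for prediction with expert advice.
\newblock \emph{Machine Learning}, 66, 2007.

\bibitem[Eldan(2013)]{Eldan13}
R.~Eldan.
\newblock Thin shell implies spectral gap up to polylog via a stochastic localization scheme.
\newblock \emph{Geometric and Functional Analysis}, 23, 2013.

\bibitem[Erd\H{o}s and Selfridge(1973)]{ErdosS73}
P.~Erd\H{o}s and J.~L. Selfridge.
\newblock On a combinatorial game.
\newblock \emph{Journal of Combinatorial Theory, Series A}, 14, 1973.

\bibitem[Gaillard and Gerchinovitz(2015)]{GaillardG15}
P.~Gaillard and S.~Gerchinovitz.
\newblock A chaining algorithm for online nonparametric regression.
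\newblock In \emph{Proc. of the Conference on Learning Theory}, 2015. arXiv:1502.07697.

\bibitem[Haussler(1995)]{Haussler95}
D.~Haussler.
\newblock Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
\newblock \emph{Journal of Combinatorial Theory, Series A}, 69, 1995.

\bibitem[Jia et~al.(2025)]{JiaPR25}
Z.~Jia, Y.~Polyanskiy, and A.~Rakhlin.
\newblock A gapped scale-sensitive dimension and lower bounds for offset Rademacher complexity.
\newblock arXiv preprint, 2025.

\bibitem[Koolen and van Erven(2015)]{KoolenVE15}
W.~M. Koolen and T.~van Erven.
\newblock Second-order quantile methods for experts and combinatorial games.
\newblock In \emph{Proc. of the Conference on Learning Theory}, 2015.

\bibitem[Mendelson and Vershynin(2003)]{MendelsonV03}
S.~Mendelson and R.~Vershynin.
\newblock Entropy and the combinatorial dimension.
\newblock \emph{Inventiones Mathematicae}, 152, 2003.

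\bibitem[Mourtada(2023)]{Mourtada23}
J.~Mourtada.
\newblock Universal coding, intrinsic volumes, and metric complexity.
\newblock arXiv preprint, 2023.

\bibitem[Orabona(2026)]{Orabona26}
F.~Orabona.
\newblock A note on how to remove the $\ln\ln T$ term from the Squint bound.
\newblock \emph{arXiv:2604.26926}, 2026.

\bibitem[Orabona and P\'al(2016)]{OrabonaP16}
F.~Orabona and D.~P\'al.
\newblock Coin betting and parameter-free online learning.
\newblock In \emph{Advances in Neural Information Processing Systems 29}, 2016.

\bibitem[Rakhlin and Sridharan(2014)]{RakhlinS14}
A.~Rakhlin and K.~Sridharan.
\newblock Online non-parametric regression.
\newblock In \emph{Proc. of the Conference on Learning Theory}, 2014.

\bibitem[Rakhlin et~al.(2015)]{RakhlinST15}
A.~Rakhlin, K.~Sridharan, and A.~Tewari.
\newblock Sequential complexities and uniform martingale laws of large numbers.
\newblock \emph{Probability Theory and Related Fields}, 161, 2015.

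\bibitem[Wu et~al.(2023)]{WuHGS23}
C.~Wu, M.~Heidari, A.~Grama, and W.~Szpankowski.
\newblock Regret bounds for log-loss via Bayesian algorithms.
\newblock \emph{IEEE Transactions on Information Theory}, 69, 2023.

\bibitem[Yang and Barron(1999)]{YangB99}
Y.~Yang and A.~Barron.
\newblock Information-theoretic determination of minimax rates of convergence.
\newblock \emph{The Annals of Statistics}, 27(5), 1999.

\end{thebibliography}

\end{document}
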